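# A MODIFIED BOX METHOD FOR LINEAR PROGRAMMING: FINITE TERMINATION WITHOUT NONDEGENERACY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a linear program with $n$ variables, $m$ inequalities, a known interior point, and bounded level sets. Zikan and Cottle proved that their box method is finite and ends at an optimum when its limit vertex is nondegenerate. We show that at most $n+1$ tight constraints at that vertex suffice, and that with $n+2$ the method can fail for every step fraction. We then give a modified box method that ends with exact optimal solutions without any nondegeneracy assumption. Up to logarithmic factors it solves $O(n^5\Theta)$ closed-form box problems. Here $\Theta$ is at most twice the total straight line complexity of the problem, together with that of an auxiliary problem if the start is not centered. A randomized variant, which calls the Lee–Sidford algorithm and starts near the central path, solves an expected $O(\sqrt n\,\Theta)$ linear systems, up to logarithmic factors. This replaces $\sqrt m$ by $\sqrt n$ in the bound of Allamigeon, Dadush, Loho, Natura, and Végh. Arithmetic is exact throughout.

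## 1. Introduction.

Most interior-point algorithms find a search direction by optimizing over an ellipsoid. Zikan and Cottle (1987) proposed to optimize over a parallelepiped, or "box", built from $n$ nearby constraints, so that the subproblem can be solved by inspection. They proved that the iterates converge to a vertex. Their main theorem says that *if this vertex is nondegenerate*, it is optimal and is attained in finitely many iterations. We know of no later work that weakens this hypothesis. For the related affine scaling method, Tsuchiya and Muramatsu (1995) proved convergence to an optimum under degeneracy for step fractions up to $2/3$, and Mascarenhas (1997) showed that the fraction $0.999$ can fail.

Much has since been learned about exact termination of other interior-point methods, beginning with the layered steps of Vavasis and Ye (1996). The benchmark for this paper is the method of Allamigeon, Dadush, Loho, Natura, and Végh (2022). On a problem with $m$ inequalities in $n$ variables, started near the central path, it ends after

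$$O(\sqrt m\,\Sigma)\qquad\text{and also}\qquad O(m^{3/2}K)$$

iterations, up to logarithmic factors. Here $\Sigma$ is the sum of the straight line complexities of the $m$ slack variables, and $K$ is the number of segments of any polygonal path through the wide neighborhood of the central path. Dadush, Ma, Natura, and Végh (2026) gave a refinement that is optimal, within a constant factor, among methods confined to the $\ell_2$ neighborhood. Initialization and bit complexity are treated by Dadush, Koh, Natura, Olver, and Végh (2026). By quite different means, linear programming is now known to be strongly polynomial; see Li, Tang, and Fang (2026), who credit the first proof to OpenAI. The bounds below concern interior-point methods and are not strongly polynomial in general.

This paper proves three theorems, all for problems with a known interior point and bounded level sets. The first two use a quantity $\Theta$ that satisfies $\Theta\le 2\Sigma$ and $\Theta\le nK$ for the corresponding choices of a tolerance $\eta$. The tolerance is an input to our algorithms, and "logarithmic" means polynomial in $\log(m/\eta)$.

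Theorem 1 removes the nondegeneracy hypothesis for a modified box method. The method is deterministic, its subproblems still have closed-form solutions, and it ends with exact primal and dual optima. From a centered start it solves $O(n^5\Theta)$ box problems, hence $O(n^6K)$, up to logarithmic factors. Thus no power of $m$ multiplies $\Sigma$ or $K$. An arbitrary interior start is handled by one preliminary run on an auxiliary problem.

Theorem 2 keeps the long steps of this method but uses the randomized algorithm of Lee and Sidford (2019) between them. From a start near the central path, the expected number of linear systems solved is, up to logarithmic factors,

$$O(\sqrt n\,\Sigma)\qquad\text{and}\qquad O(n^{3/2}K).$$

These improve the bounds displayed above whenever $m/n$ exceeds a logarithmic factor.

Theorem 3 shows that some modification is needed. The conclusions of Zikan and Cottle hold for their unchanged algorithm when at most $n+1$ constraints are tight at the limit, and they can fail when $n+2$ are.

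Section 2 contains the definitions, Section 3 the modified algorithm, and Section 4 the proofs of Theorems 1 and 2. Section 5, on the original algorithm, does not depend on Sections 3 and 4.

## 2. Formulation, Assumptions, and Motivation.

We consider the pair of problems

$$\text{maximize } c^{\mathrm T}x\quad\text{subject to } Ax\le b, \tag{1}$$

$$\text{minimize } b^{\mathrm T}y\quad\text{subject to } A^{\mathrm T}y=c,\ y\ge0. \tag{2}$$

Let $X$ be the feasible region of (1), $f^*$ its optimal value, $A_j$ the $j$th row of $A$, and $w(x)=b-Ax$. We write $w$ for the slack vector at the current point and $w_j(\cdot)$ for the affine function. The standing assumptions are:

(A1) $A\in R^{m\times n}$ has rank $n$ and no zero row, and $c\ne0$;

(A2) a point $x^0$ with $Ax^0<b$ is given;

(A3) $\{x\in X: c^{\mathrm T}x\ge c^{\mathrm T}x^0\}$ is bounded.

All computations are in exact real arithmetic.

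A *basis* is a set $E$ of $n$ indices of independent rows. Its tableau $T$, and its scaled tableau $S$ at an interior point, are defined by

$$A_h=\sum_{i\in E}T_{hi}A_i,\qquad S_{hi}=T_{hi}\,w_i/w_h\qquad(h=1,\dots,m).$$

The method of Zikan and Cottle, called **Algorithm I** here as in their paper, assumes rows of unit length and a fixed $\theta\in(0,1)$. At an interior point $x$ it chooses a basis minimizing $\sum_{i\in E}w_i$ and writes $c^{\mathrm T}=\sum_{i\in E}\tilde c_iA_i$. It maximizes $c^{\mathrm T}z$ over the box $|A_iz|\le w_i$, $i\in E$, by setting

$$A_iz=w_i\ \text{ if }\tilde c_i\ge0,\qquad A_iz=-w_i\ \text{ if }\tilde c_i<0. \tag{3}$$

Let $\rho$ be the largest feasible step along $z$. If $\rho=1$ and $\tilde c\ge0$, the algorithm stops at the optimal vertex $x+z$. Otherwise it moves to $x+\theta\rho z$.

The weakness of this scheme is that the nonbasic rows have no influence on the direction. They can force the box to shrink much faster than the set of improving points does. To prevent this, we shall use boxes that *contain* all nearly optimal points.

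For $g\ge0$ let

$$X_g=\{x\in X:c^{\mathrm T}x\ge f^*-g\},\qquad U_j(g)=\max\{w_j(x):x\in X_g\}.$$

By (A3) each $X_g$ is a polytope. For $g>0$ the function $U_j$ is positive, concave, and nondecreasing, and $U_j(g)/g$ is nonincreasing. The *gap* of a feasible pair $(x,y)$ is $G=b^{\mathrm T}y-c^{\mathrm T}x=y^{\mathrm T}w(x)$. It is positive when $x$ is interior.

**Definition.** Let $x$ be interior, $y$ feasible for (2), and $E$ a basis. The triple $(x,y,E)$ is *$\beta$-centered* if

$$\sum_{i\in E}|S_{hi}|\le\beta\ \text{ for all }h,\qquad y_iw_i\ge G/\beta\ \text{ for all }i\in E. \tag{4}$$

Only $n$ of the products $y_jw_j$ are bounded below. This is why $\beta$ can be independent of $m$.

**Definition.** Fix $0<\eta\le1/2$. Row $j$ is *persistent* on an interval of positive numbers if $U_j(g)\ge\eta U_j(g')$ for all $g\le g'$ in it. It is *vanishing* there if $\eta U_j(g)/g\le U_j(g')/g'$ for all such $g,g'$.

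A *labeling* of $(0,G]$ cuts this interval, separately for each row, into finitely many pieces of the form $(g',g'']$. Each piece receives one of these two labels, which must be valid on it. If $N(g)$ rows have a cut at $g$, put

$$\Theta_\eta(G)=n+\min_{\text{labelings}}\ \sum_g\min\{n,N(g)\},\qquad \Theta_\eta=\sup_G\Theta_\eta(G). \tag{5}$$

The functions $U_j$ are the "max central path" of Allamigeon et al. (2022), and the two labels express their notion of polarization. In (5), simultaneous changes of label cost at most $n$, however many rows take part.

## 3. Statement of the Algorithm.

Set

$$\varepsilon=\frac1{12n(n+2)},\qquad p=\lceil\log_2 2m\rceil,\qquad \alpha=\frac{(n+3)^2}{\varepsilon},\qquad \kappa=\frac{3\alpha^2}{\eta}.$$

The following procedure receives a $\beta$-centered triple with gap $G$ and a number $Q\ge1$. It returns an $\alpha$-centered triple with gap at most $G/Q$. It maintains the box

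$$R=\{\xi:0\le w_i(\xi)\le u_i,\ i\in E\}.$$

### Procedure B: Box Steps

**Step 0.** Set $\mu=G$, and $u_i=2G/y_i$ for $i\in E$.

**Step 1.** For all $j$ compute

$$\nu_j=\sum_{i\in E}|T_{ji}|u_i,\qquad r_j=\nu_j/w_j,\qquad \pi_j=r_j^p\Big/\sum_h r_h^p .$$

Set $r=\max_j r_j$ and $L(\xi)=\sum_j\pi_jw_j(\xi)/w_j$.

**Step 2.** Find a solution $z$ and the optimal value $\Gamma$ of the box problem

$$\text{maximize }\Big(\frac{c^{\mathrm T}}{\mu}-\sum_j\frac{\pi_j}{w_j}A_j\Big)z\quad\text{subject to } w_i-u_i\le A_iz\le w_i,\ i\in E. \tag{6}$$

**Step 3** (move). If $\Gamma>\varepsilon r$, replace $x$ by $x+\sigma z$ with $\sigma=\varepsilon/(4pr)$, and go to Step 1.

**Step 4** (exchange). If $r\le1/\varepsilon$, go to Step 5. Otherwise let $s=\sum_j\pi_jr_j$. The function $L/s$ is a convex combination of the functions $w_j(\cdot)/\nu_j$. By Carathéodory's theorem, rewrite it as a convex combination of at most $n+2$ of them, and let $h$ have the largest coefficient. Let $i\in E$ maximize $|T_{hi}|u_i$. Replace $i$ by $h$ in $E$, with the bound $u_h=|T_{hi}|u_i/2$, and go to Step 1. (If $h\in E$, then $i=h$ and $u_h$ is halved.)

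**Step 5.** If $\mu>G/((n+2)Q)$, halve $\mu$ and go to Step 1. Otherwise return $x$, $E$, and the vector $y$ constructed in Lemma 4.

### Algorithm II: The Modified Box Method

**Step 0.** Take a centered triple, either given or supplied by Lemma 9. Apply Procedure B with $Q=1$ to obtain triple number $0$. Apply it to that triple with $Q=\kappa^7$ to obtain triple number $1$. Set $t=1$.

**Step 1.** Let $(x,y,E)$ be triple number $t$, with slack vector $w=w^t$. Put $V=\{j:w_j^t<w_j^{t-1}/\kappa\}$, and let $P$ be the complement of $V$. For $0\le\lambda\le1$ let $(D_j,D_j^*)$ equal $(\lambda,1)$ for $j\in V$ and $(1,\lambda)$ for $j\in P$.

**Step 2.** Define $x(\lambda)$ and $y(\lambda)$ by

$$w_i(x(\lambda))=D_iw_i\ \ (i\in E),\qquad y_h(\lambda)=D_h^*y_h\ \ (h\notin E),\qquad A^{\mathrm T}y(\lambda)=c .$$

**Step 3** (long step). Find the least $\lambda\in[0,1]$ such that

$$\tfrac12D_jw_j\le w_j(x(\lambda))\le2D_jw_j\quad\text{for all }j, \tag{7.1}$$

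$$\tfrac12D_i^*y_i\le y_i(\lambda)\le2D_i^*y_i\quad\text{for }i\in E, \tag{7.2}$$

$$\sum_{i\in E\cap P}|S_{hi}|\le\alpha\lambda\quad\text{for }h\in V. \tag{7.3}$$

**Step 4.** If $\lambda=0$, stop with $(x(0),y(0))$. Otherwise apply Procedure B to $(x(\lambda),y(\lambda),E)$ with $Q=\kappa^7$ to obtain triple number $t+1$. Increase $t$ by one and go to Step 1.

### Comments on Algorithm II.

1. *Closed forms.* Problem (6) is solved as in (3): express its objective in the basis and read off the signs. Its box is asymmetric, a possibility that Zikan and Cottle mention. Conditions (7) are linear in $\lambda$ and hold at $\lambda=1$, so the long step is a ratio test. It needs neither least squares nor singular values.

2. *Cost.* With the tableau at hand, a move costs $O(m(n+\log m))$ rational operations and an exchange costs $O(mn^3)$. If an optimal vertex is wanted, at most $n$ further ratio tests inside the optimal face produce one.

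3. *Sources.* A move is a step of the kind introduced by Frank and Wolfe (1956), applied to a smoothed maximum in the spirit of Plotkin, Shmoys, and Tardos (1995). Halving an upper bound when a simple method stalls is the idea of Chubanov (2015). Dadush, Végh, and Zambelli (2022) also extract dual certificates from such geometric methods. The long step plays the role of the layered steps of Vavasis and Ye and of Allamigeon et al.

## 4. Convergence.

The proof has three parts. Lemmas 1 and 2 concern the definitions of Section 2, Lemmas 3–5 concern Procedure B, and Lemmas 6–9 concern the long steps and the start.

**Lemma 1.** *A feasible pair with gap $G$ satisfies $w_j\le U_j(G)$ and $y_jU_j(G)\le2G$ for all $j$. A $\beta$-centered triple also satisfies $U_j(G)\le3\beta^2w_j$.*

**Proof.** We have $x\in X_G$, and $y^{\mathrm T}w(\xi)=b^{\mathrm T}y-c^{\mathrm T}\xi\le2G$ for $\xi\in X_G$. This gives the first two claims. Under (4) it gives $|w_i(\xi)-w_i|\le2\beta w_i$ for $i\in E$, and hence $|w_j(\xi)-w_j|\le2\beta^2w_j$ for all $j$. ■

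**Lemma 2.** *(a) Suppose that for each $j$ some piecewise linear function with $s_j$ pieces lies between $2\eta U_j$ and $U_j$ on $(0,G]$. Then $\Theta_\eta(G)\le2\sum_js_j$.*

*(b) Always $\Theta_\eta\le2m\binom mn$.*

*(c) Let $0<\zeta\le1$. Suppose there is a piecewise linear path of feasible pairs with $K$ segments, parametrized by the gap $g\in(0,G]$, on which $y_jw_j\ge\zeta g/m$ for all $j$. Then $\Theta_\eta(G)\le nK$ for $\eta=(\zeta/4m)^2$.*

The least $s_j$ in (a) is the straight line complexity of row $j$, and the $\Sigma$ of Section 1 is the sum of these numbers. The inequalities in (c) define the wide neighborhood. The proof adapts arguments of Allamigeon et al.

**Proof.** (a) On each piece, replace the given function by the chord $a+a'g$ of $U_j$. The chord still lies between $2\eta U_j$ and $U_j$, and $a,a'\ge0$. Where $a'g\le a$ we have $a\le U_j\le a/\eta$, so the row is persistent. Where $a'g\ge a$ we have $a'g\le U_j\le a'g/\eta$, so it is vanishing. Row $j$ therefore needs at most $2s_j-1$ cuts. Since $n\le m$, the claim follows.

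(b) Consider the values $f^*-c^{\mathrm T}v$ at the vertices $v$ of $X$. Between consecutive values, and beyond the last, the vertices of $X_g$ are affine in $g$. There $U_j$ is convex as well as concave. So $U_j$ itself has at most $\binom mn$ linear pieces, and (a) applies.

(c) Put $\delta=\zeta/4m$ and fix $j$. Let $g_0$ be the upper end of a segment and $g_1<g_0$ another positive parameter on it. Let $(w',y')$ and $(w'',y'')$ be the $j$th components at $g_0$ and $g_1$, respectively.

If $g_1\ge\delta^2g_0$, then $U_j(g_1)\ge\delta^2U_j(g_0)$. Otherwise, the convex combination with weight $\delta$ on the upper end gives

$$(w''+\delta w')(y''+\delta y')\ge4\delta^2g_0 .$$

Since $w''y''\le\delta^2g_0$ and $w'y'\le g_0$, either $w''y'\ge\delta g_0$ or $w'y''\ge\delta g_0$. By Lemma 1, the first case gives $U_j(g_1)\ge(\delta/2)U_j(g_0)$. The second gives $(\delta/2)U_j(g_1)/g_1\le U_j(g_0)/g_0$.

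So one label is valid on $[g_1,g_0]$. Letting $g_1$ decrease shows that one label is valid on the whole segment. Cuts are therefore needed only at the $K-1$ breakpoints. ■

During a call of Procedure B, let $\ell$ be the largest value of $c^{\mathrm T}x-\mu$ seen so far. Then $\ell\le f^*-\mu$. Call an affine function *certified* if we hold a representation of it in the form

$$\sum_j\gamma_jw_j(\xi)+\gamma_0(c^{\mathrm T}\xi-\ell)+\gamma_*$$

with nonnegative coefficients. A certified function is nonnegative on $X_\mu$, and it stays certified when $\ell$ increases. The procedure stores the certificates described in the next proof.

**Lemma 3.** *Throughout Procedure B, $x$ is interior to $X$, $x\in R$, and the functions $u_i-w_i(\cdot)$, $i\in E$, are certified. In particular $X_\mu\subseteq R$. An exchange halves the volume of $R$ and multiplies each $\nu_j$ by at most $n$.*

**Proof.** At the start, the identity $y^{\mathrm T}w(\xi)+(c^{\mathrm T}\xi-\ell)=2G$ supplies the certificates, and $w_i\le G/y_i\le u_i$.

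Since $r_i=u_i/w_i\ge1$ for $i\in E$, a move has $\sigma<1$ and stays in $R$. Also $|A_jz|\le\nu_j$, so a move changes each slack by a fraction at most $\sigma r<1$.

An affine function that is nonnegative on $R$ is an explicit nonnegative combination of $1$ and the functions $w_i(\cdot)$ and $u_i-w_i(\cdot)$, $i\in E$. It is therefore certified. The objective of (6) equals $c^{\mathrm T}z/\mu+L(x+z)-1$, so this applies to

$$1+\Gamma-c^{\mathrm T}(\xi-x)/\mu-L(\xi). \tag{8}$$

Adding the certified function $1+c^{\mathrm T}(\xi-x)/\mu$ shows that $2+\Gamma-L$ is certified.

At an exchange, $2+\Gamma\le3\varepsilon r$. The power mean inequality gives

$$s=\frac{\sum_jr_j^{p+1}}{\sum_jr_j^p}\ge\Big(\frac1m\sum_jr_j^p\Big)^{1/p}\ge\frac r2 .$$

Hence $6\varepsilon-L/s$ is certified. It is also nonnegative at $x$, because $L(x)/s\le2/r<2\varepsilon$. The coefficient of $w_h(\cdot)/\nu_h$ in $L/s$ is at least $1/(n+2)$, and

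$$6\varepsilon(n+2)\nu_h=\nu_h/(2n)\le|T_{hi}|u_i/2 .$$

So the new bound on $w_h(\cdot)$ is certified and holds at $x$.

The volume of $R$ is $\prod_{k\in E}u_k$ divided by the absolute determinant of the basis. The exchange multiplies the product by $|T_{hi}|/2$ and the determinant by $|T_{hi}|$, so it halves the volume. The new tableau entries in row $j$ are $T_{ji}/T_{hi}$ and $T_{jk}-T_{ji}T_{hk}/T_{hi}$ for $k\ne i$. By the choice of $i$, the new $\nu_j$ is at most $\nu_j+(n-1)|T_{ji}|u_i\le n\nu_j$. ■

**Lemma 4.** *Whenever Step 5 is reached, $f^*-c^{\mathrm T}x\le2\mu$. Moreover, the certificates yield a vector $y$ such that $(x,y,E)$ is $\alpha$-centered with gap at most $(n+2)\mu$.*

**Proof.** At Step 5 we have $r\le1/\varepsilon$ and $\Gamma\le1$. Evaluating (8) at an optimal point gives the first claim.

Add to (8) the certified functions $1-\Gamma$ and $1-w_i(\cdot)/u_i$, $i\in E$. Rearranging the certificate of the sum gives an identity

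$$c^{\mathrm T}(\xi-x)/\mu+\gamma_0(c^{\mathrm T}\xi-\ell)+\bar y^{\mathrm T}w(\xi)+\gamma_*=n+2, \tag{9}$$

where $\gamma_0,\gamma_*\ge0$, $\bar y\ge0$, and $\bar y_i\ge1/u_i$ for $i\in E$. Put $a=1/\mu+\gamma_0$ and $y=\bar y/a$. The linear part of (9) says that $A^{\mathrm T}y=c$.

At an optimal $\xi$, identity (9) gives $\gamma_0\mu\le n+2$, so $a\le(n+3)/\mu$. At $\xi=x$, using $\ell-c^{\mathrm T}x\le\mu$, it gives

$$a\,y^{\mathrm T}w\le n+2+\gamma_0\mu\le(n+2)\mu a .$$

This bounds the gap. For $i\in E$ we have $y_iw_i\ge1/(r_ia)\ge\varepsilon\mu/(n+3)\ge y^{\mathrm T}w/\alpha$. Finally, $\sum_i|S_{hi}|\le r_h\le\alpha$. ■

**Lemma 5.** *Procedure B returns after solving $O\big(n^5\log(2n)\log(2m)\log(2n\beta Q)\big)$ box problems.*

**Proof.** Throughout the call, $\mu\ge G/(2(n+2)Q)$. This bounds the number of halvings.

For the input triple, consider the box $C=\{x+z:|A_iz|\le w_i/\beta,\ i\in E\}$. On it $|A_jz|\le w_j$ for all $j$, and so $|c^{\mathrm T}z|=|y^{\mathrm T}Az|\le G$. Thus $C\subseteq X_{2G}$. Initially $u_i\le2\beta w_i$, so the volume of $C$ is at least $\beta^{-2n}$ times that of the initial $R$. Shrinking $C$ toward an optimal point by the factor $\mu/2G$ puts it inside $X_\mu\subseteq R$. By Lemma 3 there are $O(n\log(2n\beta Q))$ exchanges.

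To count the moves, let

$$\Phi=\frac{f^*-c^{\mathrm T}x}{\mu}+\frac1p\ln\sum_jr_j^p\ \ge 0 .$$

Initially $r\le2\beta^2$, so $\Phi\le1+\ln(4\beta^2)$. An exchange adds at most $\ln n$ to $\Phi$. A halving of $\mu$ adds at most $2$, by Lemma 4.

A move multiplies $w_j$ by $1+\delta_j$, where $\delta_j=-\sigma A_jz/w_j$ and $|\delta_j|\le\sigma r=\varepsilon/4p$. In this range $(1+\delta)^{-p}\le1-p\delta+2p^2\delta^2$. The change in $\Phi$ is therefore at most

$$-\sigma c^{\mathrm T}z/\mu-\sum_j\pi_j\delta_j+2p\sigma^2r^2=-\sigma\Gamma+2p\sigma^2r^2\le-\frac{\varepsilon^2}{8p}.$$

Since $p/\varepsilon^2=O(n^4\log 2m)$, the bound follows. ■

The next three lemmas use only two facts about the parameters and the procedure. One is that $\alpha\ge2$ and $\kappa=3\alpha^2/\eta$. The other is that the procedure returns an $\alpha$-centered triple and divides the gap by at least $Q$.

Write $G_t$ and $E_t$ for the gap and basis of triple $t$. *Round $t$* is the passage from triple $t$ to triple $t+1$, and $\rho_t=G_{t+1}/G_t$.

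**Lemma 6.** *If $\lambda$ satisfies (7), then $(x(\lambda),y(\lambda))$ is feasible with gap at most $4\lambda G_t$. If $\lambda=0$, the pair is optimal. If $\lambda>0$, it forms with $E$ an $8\alpha$-centered triple. Consequently $\rho_t\le\kappa^{-6}$ in every round.*

**Proof.** Feasibility and the bound on the gap follow from (7.1), (7.2), and $D_jD_j^*=\lambda$.

Let $\lambda>0$. For $i\in E$ the new product $y_iw_i$ is at least $\lambda G_t/(2\alpha)$. The new scaled tableau entries are at most $2|S_{hi}|D_i/D_h$ in absolute value. By (4) and (7.3), their row sums are at most $4\alpha$. Finally, $\rho_t\le4\kappa^{-7}\le\kappa^{-6}$. ■

Fix a labeling that attains $\Theta_\eta(G_0)$. Let $V_t$ and $P_t$ be the sets of rows for which $G_t$ and $G_{t+1}$ lie in one piece, labeled vanishing and persistent respectively. Let $e_t$ be the smaller of $n$ and the number of remaining rows. Each remaining row has a cut in $[G_{t+1},G_t)$, so

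$$\sum_te_t\le\Theta_\eta(G_0)-n. \tag{10}$$

Lemma 1 and the monotonicity properties of $U_j$ give

$$\frac1\kappa\le\frac{w_j^{t+1}}{w_j^t}\le\kappa\ \ (j\in P_t),\qquad \frac{\rho_t}\kappa\le\frac{w_j^{t+1}}{w_j^t}\le\kappa\rho_t\ \ (j\in V_t). \tag{11}$$

Let $k_t$ be the number of rows of $E_t$ that are labeled vanishing at $G_t$.

For a set $J$ of rows put $\|z\|_{t,J}=\max_{j\in J}|A_jz|/w_j^t$, and omit $J$ when it contains all rows. By (4), $\|z\|_t\le\alpha\|z\|_{t,E_t}$. Define the subspaces

$$Y_t=\{z:A_iz=0,\ i\in E_{t+1}\setminus P_t\},\qquad Z_t=\{z:A_iz=0,\ i\in E_t\setminus V_t\}.$$

**Lemma 7.** *In every round,*

$$\|z\|_{t,V_t}\le\alpha\kappa^2\rho_t\|z\|_t\ \ (z\in Y_t),\qquad \|z\|_{t+1,P_t}\le\alpha\kappa^2\rho_t\|z\|_{t+1}\ \ (z\in Z_t). \tag{12}$$

*Moreover, $Y_t\cap Z_t=\{0\}$ and $k_{t+1}\ge k_t-2e_t$.*

**Proof.** For $z\in Y_t$, (11) gives

$$\|z\|_{t,V_t}\le\kappa\rho_t\|z\|_{t+1}\le\alpha\kappa\rho_t\|z\|_{t+1,P_t}\le\alpha\kappa^2\rho_t\|z\|_t .$$

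For $z\in Z_t$ it gives

$$\|z\|_{t+1,P_t}\le\kappa\|z\|_t\le\alpha\kappa\|z\|_{t,V_t}\le\alpha\kappa^2\rho_t\|z\|_{t+1}.$$

A vector in both subspaces satisfies $\|z\|_t\le\alpha\|z\|_{t,V_t}\le\alpha^2\kappa^2\rho_t\|z\|_t$. It is zero because $\alpha^2\kappa^2\rho_t<1$. Counting dimensions,

$$n\ge|E_{t+1}\cap P_t|+|E_t\cap V_t|\ge(n-k_{t+1}-e_t)+(k_t-e_t).\qquad■$$

Call round $t$ *quiet* if $e_t=0$ and $k_{t+1}=k_t$.

**Lemma 8.** *No two consecutive rounds are quiet. Hence Algorithm II, started from a centered triple, stops after fewer than $6\Theta_\eta(G_0)$ rounds.*

**Proof.** Suppose rounds $t-1$ and $t$ are quiet. Then $V_{t-1}=V_t$. By (11), this is the set $V$ chosen in Step 1 at triple $t$. Write $E,w,y,G,\rho$ for the quantities with index $t$. We claim that

$$\sum_{i\in E\cap P}|S_{hi}|\le\kappa^4\rho\ \ (h\in V),\qquad \sum_{i\in E\cap V}|S_{hi}|\le\kappa^4\rho_{t-1}\le\kappa^{-2}\ \ (h\in P). \tag{13}$$

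The space $Y_t$ has dimension $|E\cap P|$, because $k_{t+1}=k_t$. The map $z\mapsto(A_iz)_{i\in E\cap P}$ on $Y_t$ has kernel $Y_t\cap Z_t=\{0\}$, so it is onto.

Given $h\in V$, choose $z\in Y_t$ with $A_iz/w_i=\operatorname{sign}S_{hi}$ for $i\in E\cap P$. By (12), $\|z\|_t\le\alpha\max\{1,\alpha\kappa^2\rho\|z\|_t\}$. Hence $\|z\|_t\le\alpha$ and $\|z\|_{t,V}\le\alpha^2\kappa^2\rho$. Therefore

$$\sum_{i\in E\cap P}|S_{hi}|=\frac{A_hz}{w_h}-\sum_{i\in E\cap V}S_{hi}\frac{A_iz}{w_i}\le(1+\alpha)\alpha^2\kappa^2\rho\le\kappa^4\rho .$$

The second half of (13) follows in the same way, with $P$ and $V$ interchanged. One uses the space $Z_{t-1}$, which has dimension $|E\cap V|$, and the second inequality of (12) for round $t-1$.

We now show that $\lambda=\kappa^6\rho\le1$ satisfies (7). Condition (7.3) is immediate from (13).

For (7.1), note that

$$w_h(x(\lambda))/w_h=1-(1-\lambda)\sum_{i\in E\cap V}S_{hi}.$$

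For $h\in P$ this is within $\kappa^{-2}$ of $1$. For $h\in V$ it differs from $\lambda$ by at most $|1-\sum_{i\in E\cap V}S_{hi}|$. Put $q_j=w_j^{t+1}/w_j$. Since $1-q_h=\sum_{i\in E}S_{hi}(1-q_i)$,

$$1-\sum_{i\in E\cap V}S_{hi}=q_h-\sum_{i\in E\cap V}S_{hi}q_i+\sum_{i\in E\cap P}S_{hi}(1-q_i).$$

By (11) and (13), the right side has absolute value at most $\kappa\rho+\alpha\kappa\rho+\kappa^5\rho\le\lambda/2$. This proves (7.1).

For (7.2), the definition of $y(\lambda)$ gives, for every $i\in E$,

$$w_i\big(y_i(\lambda)-D_i^*y_i\big)=(1-\lambda)\sum_{h\in P}S_{hi}y_hw_h. \tag{14}$$

If $i\in V$, the sum is at most $\kappa^{-2}G\le y_iw_i/2$ in absolute value.

Let $i\in P$, and let $y^+$ be the dual vector of triple $t+1$. Since $A^{\mathrm T}y^+=A^{\mathrm T}y$, the sum in (14) equals

$$\sum_{h\in P}S_{hi}y_h^+w_h+\sum_{h\in V}S_{hi}(y_h^+-y_h)w_h .$$

By (11), $\sum_{h\in P}y_h^+w_h\le\kappa\rho G$ and $\sum_{h\in V}y_h^+w_h\le\kappa G$. The absolute value of the sum is therefore at most

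$$\alpha\kappa\rho G+\kappa^4\rho(\kappa+1)G\le2\kappa^5\rho G\le\frac{\lambda G}{2\alpha}\le\frac{\lambda y_iw_i}2 .$$

This proves (7.2).

The algorithm thus chooses some $\lambda\le\kappa^6\rho$. By Lemma 6, $G_{t+1}\le4\kappa^6\rho G/\kappa^7=4G_{t+1}/\kappa$, which is impossible. This proves the first assertion.

A round that is not quiet has $e_t>0$ or $k_{t+1}>k_t$. There are at most $\sum e_t$ rounds of the first kind. By Lemma 7 there are at most $n+2\sum e_t$ of the second. The total number of rounds is at most $2(n+3\sum e_t)+1$, and (10) completes the proof. ■

It remains to find a first triple. We use the following standard fact. At any interior point, Gaussian elimination with partial pivoting on the rows $A_j/w_j$ finds a basis with

$$\sum_{i\in E}|S_{hi}|\le2^n\quad\text{for all }h. \tag{15}$$

Indeed, $S$ is the $m\times n$ lower factor, whose entries are at most $1$ in absolute value, times the inverse of its unit triangular top block. The $k$th row of that inverse has absolute sum at most $2^{k-1}$.

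**Lemma 9.** *From $x^0$ one can construct an auxiliary problem with $n+1$ variables and $m+2$ constraints, satisfying (A1)–(A3), together with a $2^{O(n)}$-centered triple for it. Running Algorithm II from that triple yields a $2^{O(n)}$-centered triple for (1).*

**Proof.** We homogenize, as in Karmarkar (1984). Define the linear forms

$$\hat w_0(x,\tau)=c^{\mathrm T}(x-\tau x^0)+\tau,\qquad \hat w_j(x,\tau)=\tau b_j-A_jx\quad(1\le j\le m).$$

Their values $\hat w_j^0$ at $(x^0,1)$ are positive. Suppose they are all nonnegative at a point with $\tau\le0$. Then $z=x-\tau x^0$ has $Az\le0$ and $c^{\mathrm T}z\ge0$, so $z=0$ by (A3). Then $\hat w_0\ge0$ forces $(x,\tau)=0$. In particular, the forms have rank $n+1$.

Choose a basis $\hat E$ among them at $(x^0,1)$ as in (15), and put

$$\hat w_{m+1}=n+2-\sum_{i\in\hat E}\hat w_i/\hat w_i^0 .$$

The auxiliary problem is to maximize $-\tau$ subject to $\hat w_0,\dots,\hat w_{m+1}\ge0$. Its feasible region is bounded, and its only optimum is the origin.

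Let $\tilde c$ express its objective in the basis $\hat E$, and let $M=2\sum_i|\tilde c_i|\hat w_i^0$. Give row $m+1$ the multiplier $M$, give row $i\in\hat E$ the multiplier $\tilde c_i+M/\hat w_i^0$, and give all other rows zero. This vector is dual feasible, and its $n+2$ nonzero products with the slacks lie in $[M/2,3M/2]$. With $(x^0,1)$ and $\hat E$ it forms a $2^{n+3}$-centered triple.

Run Algorithm II, with the constant $\hat\alpha$ for dimension $n+1$. Let its last triple have point $(\hat x,\hat\tau)$, basis $F$, and gap $\hat G$, and let $y^*$ be the dual optimum it returns. Since the last step ends at the origin, (7.1) gives $V=\{0,\dots,m\}$. These rows have rank $n+1$, so (7.3) with $\lambda=0$ gives $m+1\notin F$. Hence $y_{m+1}^*=0$, and $\sum_{j\le m}y_j^*\hat w_j=\tau$ identically. By (7.2), $\hat\tau\le2\hat G$ and $y_i^*\hat w_i(\hat x,\hat\tau)\ge\hat G/(2\hat\alpha)$ for $i\in F$.

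Put $x=\hat x/\hat\tau$, an interior point of $X$, and put $w_0(\cdot)=\hat w_0(\cdot,1)$. With slacks taken at $x$, we have

$$\sum_{j=0}^my_j^*w_j(\cdot)=1,\qquad y_i^*w_i\ge\frac1{4\hat\alpha}\ \ (i\in F).$$

For each $h\le m$, the scaled tableau $\hat S$ of $F$ gives the further identity

$$\frac{w_h(\cdot)}{w_h}-\sum_{i\in F}\hat S_{hi}\frac{w_i(\cdot)}{w_i}=0,\qquad |\hat S_{hi}|\le\hat\alpha .$$

Choose a basis $E$ of $A$ at $x$ as in (15), and let $\gamma=1/(4(n+1)\hat\alpha^2)$. For each $h\in E\cup\{0\}$, add $\gamma$ times the last identity to the first. The result is an identity $\sum_{j=0}^my_j'w_j(\cdot)=1$ with $y'\ge0$ and $y_h'w_h\ge\gamma$ for $h\in E\cup\{0\}$.

Its linear part shows that $y=(y_1',\dots,y_m')/y_0'$ is feasible for (2), and the gap of $(x,y)$ is at most $1/y_0'$. So $(x,y,E)$ is $\max\{2^n,1/\gamma\}$-centered. ■

**Theorem 1.** *Assume (A1)–(A3) and fix $0<\eta\le1/2$. Algorithm II stops with exact optimal solutions of (1) and (2), whatever the degeneracy of either problem.*

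*(i) From a $\beta$-centered triple with gap $G$, it takes fewer than $6\Theta_\eta(G)$ rounds, and the number of box problems solved is*

$$O\Big(n^5\log(2n)\log(2m)\,\big[\Theta_\eta(G)\log(n/\eta)+\log\beta\big]\Big).$$

*(ii) From an arbitrary interior point $x^0$, the number of box problems solved is*

$$O\big(n^5\log(2n)\log(2m)\log(n/\eta)\,(\Theta_\eta+\hat\Theta_\eta)\big),$$

*where $\hat\Theta_\eta$ belongs to the auxiliary problem of Lemma 9. For $\eta=1/2$ this is bounded by a function of $m$ and $n$ alone.*

**Proof.** Lemmas 6 and 8 give termination, optimality, and the number of rounds, since $G_0\le G$. Every call of Procedure B after the first has an $8\alpha$-centered input and $Q=\kappa^7$. So Lemma 5 gives (i).

For (ii), apply (i) to the auxiliary problem and then to (1). In both runs $\log\beta=O(n)$, which is absorbed because $\Theta_\eta\ge n$. The last assertion follows from Lemma 2(b). ■

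The factor $n^5$ comes only from Procedure B, which can be replaced. We use Theorem 1 of Lee and Sidford (2019), in the following form.

*Let $\bar A\in R^{\bar m\times n}$ have rank $n$ and no zero row. Consider minimizing $d^{\mathrm T}s$ subject to $\bar A^{\mathrm T}s=\bar c$ and $0\le s\le\bar u$, given a feasible $s^0$ with $0<s^0<\bar u$. Let $H$ bound all the numbers $1/s_k^0$, $1/(\bar u_k-s_k^0)$, $\bar u_k$, and $|d_k|$. With constant probability, their algorithm finds a feasible point with value within $\epsilon$ of the optimum, at the cost of $O(\sqrt n\,\log^{13}\bar m\,\log(\bar mH/\epsilon))$ linear systems with matrices $\bar A^{\mathrm T}D\bar A$, where $D$ is positive and diagonal.*

Dadush, Natura, and Végh (2020) also build an exact method from approximate solvers, with bounds in terms of a condition number of $A$.

**Theorem 2.** *Assume (A1)–(A3) and fix $0<\eta\le1/2$. Let a feasible pair with gap $G>0$ and $y_jw_j\ge G/(2m)$ for all $j$ be given. A randomized variant of Algorithm II finds exact optimal solutions of (1) and (2) by solving an expected number*

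$$O\big(\sqrt n\;\Theta_\eta(G)\,\log^{O(1)}(m/\eta)\big)$$

*of linear systems with matrices $A^{\mathrm T}DA$. The remaining work per system is polynomial in $m$ and $\log(1/\eta)$.*

**Proof.** Take $\alpha=3m$ and $\kappa=3\alpha^2/\eta$.

We first recall how to improve a basis, as in Knuth (1985). Suppose the absolute row sums of $S$ are at most $\Lambda$. A pivot on an entry with $|S_{hi}|>2$ more than doubles the absolute determinant of the scaled basis. By Hadamard's inequality, the total gain is at most $\Lambda^n$. So at most $n\log_2\Lambda$ pivots make all row sums at most $2n$. With (15), this turns the given pair into an $\alpha$-centered triple number $0$.

By Lemma 8, it now suffices to replace Procedure B for inputs with $\beta=8\alpha$ and $Q=\kappa^7$. Translate $x$ to the origin, and scale the rows and $c$ so that $b=w=(1,\dots,1)$ and the gap is $1$. Put $\mu=1/(2mQ)$ and

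$$\Psi(y)=\sum_j(y_j/\mu-\ln y_j).$$

Raise each nonbasic $y_h$ by $1/(2m\beta^2)$, and adjust the basic components so that $A^{\mathrm T}y=c$ still holds. By (4), this gives a dual feasible $y^\circ$ with all components in $[1/(2m\beta^2),2]$.

The minimizer of $\Psi$ over the feasible region of (2) is the dual part of the central pair with $y_jw_j=\mu$. That pair has gap $m\mu\le1/2$, so its slacks are at most $3\beta^2$ by Lemma 1. Its dual components are therefore at least $\mu/(3\beta^2)$, and their sum is at most $f^*+m\mu\le2$.

Let $a=\mu/(4\beta^2)$ and $\delta=1/(10\lceil\sqrt m\rceil)$. Form the grid $a,a(1+\delta),a(1+\delta)^2,\dots$, ending at the first point beyond $3$. The piecewise linear interpolant of $t/\mu-\ln t$ on this grid lies above that function, by at most $\delta^2/8\le1/(800m)$.

Write $y_j=a+\sum_ks_{jk}$, where $s_{jk}$ ranges from $0$ to the length of the $k$th cell. Give $s_{jk}$ the slope of the interpolant on that cell as its cost, and impose $A^{\mathrm T}y=c$. This is a problem of the Lee–Sidford form with $\bar m=O(m^{3/2}\log(mQ))$. Its matrix consists of repeated rows of $A$, so its linear systems have the stated form. Splitting $y_j^\circ-a$ in proportion to the cell lengths gives a starting point with $H$ polynomial in $mQ$.

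By convexity, the cost of a feasible point, plus a fixed constant, is at least $\Psi(y)$. The optimal cost, plus the same constant, is at most $\min\Psi+1/800$. A successful call with $\epsilon=1/800$ therefore returns $y$ with $\Psi(y)\le\min\Psi+1/400$.

The Newton decrement of $\Psi$ at $y$, subject to $A^{\mathrm T}y=c$, is

$$\Delta=\min_x\big\|\big(y_jw_j(x)/\mu-1\big)_j\big\|_2 .$$

One more linear system computes $\Delta$ and the minimizing $x$. Self-concordance gives $\Psi(y)-\min\Psi\ge\Delta-\ln(1+\Delta)$ [Nesterov and Nemirovskii (1994)], so a successful call has $\Delta\le1/2$. We repeat the call until its output is feasible and has $\Delta\le1/2$. The expected number of calls is bounded.

Now $\mu/2\le y_jw_j(x)\le3\mu/2$ for all $j$. The new gap is at most $1/Q$, and each product is at least $1/\alpha$ times that gap. The new slacks lie in $[\mu/8,3\beta^2]$, so the old basis has row sums at most $24\beta^3/\mu$. A further $O(n\log(m/\eta))$ pivots give an $\alpha$-centered triple. ■

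Together with Lemma 2, these theorems give the bounds in terms of $\Sigma$ and $K$ stated in Section 1.

**Remark.** No method confined to the $\ell_2$ neighborhood $\|(my_jw_j/G-1)_j\|_2\le1/6$ can have bounds of this kind. Maximize $-x$ subject to $m/2$ copies each of $x\ge0$ and $x\le1$. Here $n=1$ and $\Theta_\eta\le2$. Let $s$ be the total multiplier of the second group. The gap is $x+s$, and the contributions of the two groups to it differ by $x+2xs-s$.

For gaps in $[1,2]$, this difference is $O(m^{-1/2})$ in the neighborhood. So $x$ and $s$ are within $O(m^{-1/2})$ of the curve $s=x/(1-2x)$, along which both increase with the gap at rates bounded below. On a segment with increments $\Delta x$ and $\Delta s$, the difference is a quadratic with leading coefficient $2\Delta x\Delta s$, which must also be $O(m^{-1/2})$. Each segment therefore changes the gap by $O(m^{-1/4})$, and $\Omega(m^{1/4})$ segments are needed.

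## 5. Minimum-weight bases at degenerate vertices.

We return to Algorithm I, with no stopping rule other than the one stated in Section 2. By Lemma 5 of Zikan and Cottle (1987), its iterates converge to a vertex of $X$. If the algorithm stops, this vertex is its final point.

**Theorem 3.** *Assume (A1)–(A3) and rows of unit length, and let $0<\theta<1$.*

*(i) If at most $n+1$ constraints are tight at the limit vertex of Algorithm I, then that vertex is optimal and is reached in finitely many iterations.*

*(ii) For each $\theta$ there are such a problem, with $n=4$ and $m=7$, and an interior starting point from which Algorithm I converges to a nonoptimal vertex with exactly $n+2$ tight constraints.*

**Proof of (i).** The algorithm stops only at an optimum. So suppose that an infinite run $x^k$ converges to a vertex $v$ whose set $I$ of tight rows has at most $n+1$ elements. After discarding finitely many iterations, every basis used lies in $I$. Each of these bases has some $\tilde c_i<0$. Otherwise (3) would give $x^k+z=v$, and the algorithm would stop.

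The objective increases strictly, so

$$\delta_k=c^{\mathrm T}(v-x^k)=\sum_{i\in E}\tilde c_iw_i>0 .$$

Hence some $\tilde c_i$ is positive, and the step length $\sigma_k=\theta\rho$ is at most $\theta$. In a minimum-weight basis, $T_{hi}\ne0$ implies $w_i\le w_h$. Thus $|A_hz|\le w_h\sum_i|T_{hi}|$, and $\sigma_k$ is bounded away from zero.

Divide $w(x^k)$ and $\delta_k$ by $\prod_{l<k}(1-\sigma_l)$, and call the results $\omega^k$ and $d_k$. By (3), a basic $\omega_i$ stays fixed if $\tilde c_i\ge0$ and increases otherwise. Also

$$0<d_{k+1}=d_k-\frac{2\sigma_k}{1-\sigma_k}\sum_{i\in E:\ \tilde c_i<0}|\tilde c_i|\,\omega_i^k. \tag{16}$$

We shall find a set $J\subseteq I$ with two properties: no $\omega_j$ with $j\in J$ ever decreases, and in every iteration some basic $j\in J$ has $\tilde c_j<0$. Since there are finitely many bases, (16) then lowers $d_k$ by at least a fixed amount in each iteration. That is the desired contradiction.

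If $|I|=n$, take $J=I$. If $|I|=n+1$, the rows in $I$ satisfy a relation $\sum_{i\in I}a_iA_i=0$, unique up to scale. Then $\sum_{i\in I}a_i\omega_i^k=0$, so $a$ has entries of both signs.

Fix one representation $c^{\mathrm T}=\sum_{i\in I}\bar y_iA_i$, and put $\chi_i=-\bar y_i/a_i$ when $a_i\ne0$. If $h$ is the nonbasic member of $I$, then $a_h\ne0$ and

$$\tilde c_i=a_i(\chi_h-\chi_i)\quad\text{whenever }a_i\ne0 .$$

Let $i^+$ maximize $\chi_i$ among the rows with $a_i>0$, and let $i^-$ minimize it among those with $a_i<0$. Let $J$ consist of $i^+$, $i^-$, and the rows with $a_i=0$. The latter are always basic.

If $\tilde c_i<0$ and $a_i>0$, then $\chi_h<\chi_i\le\chi_{i^+}$. So $i^+$ is basic and $\tilde c_{i^+}<0$. The case $a_i<0$ is symmetric. This proves the second property.

For the first, only a nonbasic $\omega_h$ can decrease. Suppose $h=i^+$. Every other row with $a_i>0$ then has $\tilde c_i\ge0$, so its $\omega_i$ stays fixed. No $\omega_i$ with $a_i<0$ decreases. The relation $\sum a_i\omega_i=0$ shows that $\omega_h$ does not decrease either. The case $h=i^-$ is symmetric. ■

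**Proof of (ii).** We choose a self-similar orbit first and then fit a problem to it. Symmetry is used in a related way by Mascarenhas (1997) and, for cycling of the simplex method, by Hall and McKinnon (2004).

Let $0<\sigma<\theta$ be small, and put $\gamma=((1-\theta)(1-\sigma^2))^{1/3}$. Define two vectors, indexed by $0,1,2$ modulo $3$:

$$\bar s=\Big(1,\ \frac\gamma{1-\sigma},\ \frac{\gamma^2}{1-\sigma^2}\Big),\qquad \bar t=\Big(1,\ \frac\gamma{1+\sigma},\ \frac{\gamma^2}{1-\sigma^2}\Big).$$

Choose $\phi$ and $\psi$ so that $(\bar s,\bar t)$ satisfies

$$s_j-s_{j+1}=\phi(t_j-t_{j+1})+\psi(t_{j+1}-t_{j+2}),\qquad j=0,1,2. \tag{17}$$

The three equations sum to $0=0$. With $\Delta_j=\bar t_j-\bar t_{j+1}$, the first two have determinant $-(\Delta_0^2+\Delta_0\Delta_1+\Delta_1^2)$, which is nonzero even at $\sigma=0$. So $(\phi,\psi)$ is well defined and tends to $(1,0)$ as $\sigma\to0$. Also $\psi\ne0$. Otherwise $\bar s_2-\bar s_0=\bar t_2-\bar t_0\ne0$ would force $\phi=1$, and then $\bar s_1=\bar t_1$, which is false.

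Let $W\subset R^6$ be the solution space of (17). It is invariant under the simultaneous cyclic shift of $s$ and $t$. The equations amount to

$$\psi t_0=\psi t_2+\phi(t_1-t_2)-(s_1-s_2),\qquad s_0=s_1+\phi(t_0-t_1)+\psi(t_1-t_2).$$

So $W$ has dimension $4$, with coordinates $s_1,s_2,t_1,t_2$. On $W$, consider the shift-invariant linear function

$$f=\sum_js_j-(\phi+2\psi)\sum_jt_j=4s_1-s_2-(4\phi+\psi)t_1+(\phi-5\psi)t_2. \tag{18}$$

The problem is to maximize $-f$ over $W$ subject to $s\ge0$, $t\ge0$, and $\sum_j(s_j+t_j)\le M$, where $M$ is large. The origin is a vertex with six tight constraints. It is not optimal, because $f<0$ at $(0,e)\in W$, where $e=(1,1,1)$.

The rows can be given unit length without changing the six slacks $s_j,t_j$. Write $W$ as the direct sum of the lines through $(e,0)$ and $(0,e)$ and the subspace $W_0$ on which $\sum s_j=\sum t_j=0$. Declare the summands orthogonal, and give $W_0$ four times the inner product of $R^6$. On $W_0$ the three functionals $s_j$ have a common norm of at most $1/2$, and so do the three $t_j$. The lengths of $(e,0)$ and $(0,e)$ can therefore be chosen so that all six have norm $1$ on $W$. Take orthonormal coordinates in $W$, and normalize the seventh row.

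Start at $(\bar s,\bar t)$. For small $\sigma$ and large $M$, the slacks $s_1,s_2,t_1,t_2$ are strictly smaller than the other three. They form the unique minimum-weight basis. By (18), the signs of $\tilde c$ are $(+,-,-,+)$.

A step of length $\sigma$ along (3) multiplies these four slacks by $1-\sigma$, $1+\sigma$, $1+\sigma$, and $1-\sigma$. The result agrees in these coordinates with the point

$$\gamma\,(\bar s_2,\bar s_0,\bar s_1;\ \bar t_2,\bar t_0,\bar t_1)\in W,$$

and hence equals it. In particular, $s_0$ and $t_0$ fall from $1$ to $\gamma^3/(1-\sigma^2)=1-\theta$, while the seventh slack grows. So the ratio test gives $\rho=\sigma/\theta<1$, and the step taken by Algorithm I is exactly $\theta\rho=\sigma$.

One iteration thus shifts the point cyclically and multiplies it by $\gamma<1$. By symmetry and homogeneity, every later iteration does the same. The iterates converge to the nonoptimal origin. ■
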